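# Stationary wavelets on a sphere and the smoothness barrier $s=d/p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study wavelet systems on $\mathbb S^d$ which, like the Daubechies system, consist of localized copies of finitely many functions, with neighbours in finitely many relative positions. The copies are made by Möbius transformations acting unitarily on $L^2(\mathbb S^d)$. We prove that such a system can characterize the Besov space $B^s_{p,q}(\mathbb S^d)$, $s>0$, if and only if $s<d/p$. One explicit orthonormal basis covers this whole range. The negative part holds regardless of redundancy, smoothness or vanishing moments. As a consequence, no choice of resolution level in such an orthonormal basis estimates even the uniform density with squared risk $o(n^{-1/2})$. A graded truncation of our basis recovers the rate $n^{-2s/(2s+d)}$.

## 1. Introduction

This paper concerns the self-similarity of wavelets on the unit sphere $\mathbb S^d$, $d\ge2$. The stereographic wavelets of Ćmiel, Dziedziul and Jarzębkowska [5] come from lifting Daubechies wavelets through two stereographic charts. Away from an equatorial belt they are Möbius copies of $2^d$ fixed functions. Inside the belt, the Auscher–Weiss–Wickerhauser operator which joins the charts changes their shapes. We ask whether a different construction could be self-similar on the whole sphere.

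Let $G$ be the group of Möbius transformations of the unit ball $\mathbb B\subset\mathbb R^{d+1}$. It preserves the hyperbolic distance $\varrho$ and acts unitarily on $L^2(\mathbb S^d,\sigma)$ by
$$\pi(g)f=|(g^{-1})'|^{d/2}\,f\circ g^{-1},$$
where $\sigma$ is surface measure and $|g'|$ is the conformal factor. The group contains the rotations, the spherical dilations $\vartheta^\pm$ of [5], and the translations in every stereographic chart. Put
$$w_g=g(0),\qquad z_g=g^{-1}(0),\qquad h_g=1-|w_g|^2=1-|z_g|^2 .$$

**Definition 1.1.** Let $\theta_1,\dots,\theta_m\in L^\infty(\mathbb S^d)$ be real and nonzero, and let $\Lambda\subset G\times\{1,\dots,m\}$. For $\lambda=(g,i)\in\Lambda$ put $\psi_\lambda=\pi(g)\theta_i$, and write $g_\lambda,w_\lambda,z_\lambda,h_\lambda$ for $g,w_g,z_g,h_g$. The system $\{\psi_\lambda\}$ is *stationary* if the following hold.

- **(S1)** There is $c_0>0$ such that $\operatorname{dist}(z_g,\operatorname{supp}\theta_i)\ge c_0$ for all $(g,i)\in\Lambda$, in the Euclidean distance.
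- **(S2)** There is $R_0$ such that every point of $\mathbb B$ is within $\varrho$-distance $R_0$ of some $w_\lambda$.
- **(S3)** For every $R$, the set $\{g_\lambda^{-1}g_\mu:\varrho(w_\lambda,w_\mu)\le R\}$ is finite.

By (S1), $\psi_\lambda$ is a boundedly distorted copy of its generator, supported within $O(h_\lambda)$ of $w_\lambda$. Condition (S2) says that all positions and scales occur. Condition (S3) says that nearby wavelets of comparable size have finitely many relative positions. It replaces the dyadic lattice, and is the finite type condition of Lagarias [10].

For $j\ge0$ let $\Lambda_j=\{\lambda:2^{-j-1}<h_\lambda\le2^{-j}\}$ and
$$\beta_{j,p}(f)=2^{jd(1/2-1/p)}\big\|(\langle f,\psi_\lambda\rangle)_{\lambda\in\Lambda_j}\big\|_{\ell^p}.$$
The system *characterizes* $B^s_{p,q}$ if $\|(2^{js}\beta_{j,p}(f))_j\|_{\ell^q}\asymp\|f\|_{B^s_{p,q}}$ for all $f\in L^p(\mathbb S^d)$, infinite values being allowed.

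**Theorem 1.1.** *Let $d\ge 2$, and consider indices $s>0$ and $1\le p,q\le\infty$.*

*(a) For every $r$ there is a stationary orthonormal basis of $L^2(\mathbb S^d)$, with generators of class $C^r$, which characterizes all the spaces $B^s_{p,q}(\mathbb S^d)$ with $s<d/p$.*

*(b) If $s\ge d/p$, no stationary system characterizes $B^s_{p,q}(\mathbb S^d)$.*

Part (b) assumes no orthogonality, so it also covers Riesz bases and frames. For $p=2$ it excludes the entire range $s>d/2$ of the estimation theorem in [5]. There is no such barrier on $\mathbb R^d$ or on the torus, and its cause is global. We show that if the wavelets near some small scale almost annihilate constants, then they all share one stereographic pole. This is impossible for the wavelets located at that pole.

Needlets [11] and the Parseval frames of [2, 3, 5] characterize Besov spaces of arbitrarily high smoothness, but they are not stationary. Antoine and Vandergheynst [1] used $\pi$ to build continuous wavelet frames, and Dahlke et al. [7] gave a complete treatment of the cancellation condition for these. The closest discrete construction is that of Roşca and Antoine [13], who lift a planar orthonormal basis through one chart. The lifted Daubechies basis violates (S1), since it contains wavelets whose supports exhaust the punctured sphere. Part (a) repairs this and determines which Besov spaces are then characterized.

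We know of no earlier result like (b). A related loss of approximation order occurs at the extraordinary vertices of subdivision surfaces [14]. There the singular point is part of the given mesh, whereas here we must prove that one exists.

Section 2 contains the rigidity theorem behind (b). Section 3 constructs the basis, Section 4 treats density estimation, and Section 5 gives examples. The proofs are collected in Appendix A.

## 2. Rigidity of limit patterns

Each $g\in G$ is the Möbius involution exchanging $0$ and $z_g$, followed by an orthogonal map $O_g$. For $x\in\mathbb S^d$ this gives
$$g(x)=w_g-h_gO_g\frac{x-z_g}{|x-z_g|^2},\qquad |g'(x)|=\frac{h_g}{|x-z_g|^2},\qquad |g(x)-w_g|=\frac{h_g}{|x-z_g|}.\tag{2.1}$$

Fix a stationary system and let $B_\lambda=\{x\in\mathbb S^d:|x-w_\lambda|\le h_\lambda/c_0\}$. By $\nabla^af$ we mean the derivatives of order $a$ of $f(x/|x|)$. Implicit constants may depend on the system.

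**Lemma 2.1.** *The function $\psi_\lambda$ is supported in $B_\lambda$, and $|\psi_\lambda|\lesssim h_\lambda^{-d/2}$. If the generators are $C^r$, then $|\nabla^a\psi_\lambda|\lesssim h_\lambda^{-d/2-a}$ for $a\le r$. The sets $B_\lambda$, $\lambda\in\Lambda_j$, have overlap bounded uniformly in $j$. For some $L_0$ we have $\#(\Lambda_j\cup\dots\cup\Lambda_{j+L_0})\asymp2^{jd}$.* [Proof in A.1.]

By Hölder's inequality it follows that
$$2^{jd(1-1/p)}\Big\|\Big(\int_{B_\lambda}|f|\,d\sigma\Big)_{\lambda\in\Lambda_j}\Big\|_{\ell^p}\lesssim\|f\|_p,\qquad \beta_{j,p}(f)\lesssim\|f\|_p.\tag{2.2}$$

The potential
$$F_i(z)=\int_{\mathbb S^d}\theta_i(x)\,|x-z|^{-d}\,d\sigma(x)$$
is real analytic on $\mathbb R^{d+1}\setminus\operatorname{supp}\theta_i$. By (2.1), for $\lambda=(g,i)$,
$$\langle1,\psi_\lambda\rangle=h_\lambda^{d/2}b_\lambda,\qquad b_\lambda:=F_i(z_\lambda).\tag{2.3}$$
For $d=2$, the vanishing of $F_i$ at the south pole is the cancellation condition of [1, 7]. The next lemma limits the set of points at which this condition can hold. It is a form of unique continuation for the logarithmic Laplacian [4], and we include a short proof of a classical type.

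**Lemma 2.2.** *$F_i$ does not vanish identically on any nonempty open subset of $\mathbb S^d\setminus\operatorname{supp}\theta_i$.* [Proof in A.2.]

Following Beurling's method of weak limits, we now view the system from a very small wavelet. Let $\Gamma=\{g_\lambda^{-1}g_\mu:\lambda,\mu\in\Lambda\}$. By (S3), for each $R$ only finitely many $g\in\Gamma$ satisfy $\varrho(0,w_g)\le R$.

**Definition 2.1.** Let $\Omega$ be the set of pairs $(E,\omega)$, with $E\subset\Gamma\times\{1,\dots,m\}$ and $\omega\in\mathbb S^d$, such that:

- **(P1)** $g^{-1}\tilde g\in\Gamma$ for all $(g,i),(\tilde g,\tilde\imath)\in E$;
- **(P2)** every point of $\mathbb B$ is within $\varrho$-distance $R_0$ of $w_g$ for some $(g,i)\in E$;
- **(P3)** $\operatorname{dist}(g^{-1}\omega,\operatorname{supp}\theta_i)\ge c_0$ and $F_i(g^{-1}\omega)=0$ for all $(g,i)\in E$.

Let $Z$ be the set of all $\omega$ that occur in such pairs.

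We give the sets $E$ the topology of pointwise convergence of indicators. All three conditions are closed; for (P2) this is because each point has finitely many candidates $g$. Hence $\Omega$ is compact. Moreover,
$$(E,\omega)\in\Omega,\quad(g,i)\in E\quad\Longrightarrow\quad(g^{-1}E,g^{-1}\omega)\in\Omega.\tag{2.4}$$

**Theorem 2.3.** *The set $Z$ is finite.* [Proof in A.3.]

This yields a quantitative version of Theorem 1.1(b).

**Theorem 2.4.** *For every stationary system there are $\varepsilon>0$ and $L$ such that, for every $j\ge0$, some $\lambda\in\Lambda_j\cup\dots\cup\Lambda_{j+L}$ satisfies*
$$|\langle1,\psi_\lambda\rangle|\ge\varepsilon h_\lambda^{d/2}.$$
[Proof in A.4.]

The most obvious way to obtain (S3) is to take all $g_\lambda$ from a cocompact lattice in $G$. This fails already in $L^2$.

**Corollary 2.5.** *If the $g_\lambda$ of a stationary system lie in a discrete subgroup of $G$, then $\sum_\lambda|\langle1,\psi_\lambda\rangle|^2=\infty$. In particular, the system is not a frame.* [Proof in A.5.]

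## 3. Besov spaces and a stationary orthonormal basis

We use two standard facts, valid for $s>0$ and $1\le p,q\le\infty$. They follow from the description of $B^s_{p,q}(\mathbb S^d)$ by polynomial approximation and the inequalities of Jackson, Bernstein and Nikolskii [8, 11].

**(B1)** Every $f\in B^s_{p,q}$ is the sum in $L^p$ of spherical polynomials $f_\kappa$ of degree at most $2^\kappa$, $\kappa\ge0$, with $\|(2^{\kappa s}\|f_\kappa\|_p)\|_{\ell^q}\lesssim\|f\|_{B^s_{p,q}}$. They satisfy
$$\|\nabla^af_\kappa\|_p\lesssim2^{\kappa a}\|f_\kappa\|_p,\qquad\|\nabla^af_\kappa\|_\infty\lesssim2^{\kappa(a+d/p)}\|f_\kappa\|_p.$$

**(B2)** If $r>s$ is an integer and $\|u_j\|_p+2^{-jr}\|u_j\|_{W^r_p}\le a_j$, then $\|\sum_ju_j\|_{B^s_{p,q}}\lesssim\|(2^{js}a_j)\|_{\ell^q}$.

We may assume $r>d$. Choose $N>d$ so large that the Daubechies scaling function and wavelet with $N$ vanishing moments are $C^r$ [9]. Let $\psi^e$, $e\in\{0,1\}^d$, be their tensor products, supported in $Q=[0,2N-1]^d$, with $\psi^0$ the scaling function. Write
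$$u_{l,k}(x)=2^{-ld/2}u(2^{-l}x-k),\qquad l\in\mathbb Z,\ k\in\mathbb Z^d,$$
so that large $l$ means large support.

Let $S(x)=(x_1,\dots,x_d)/(1+x_{d+1})$ be the projection from the south pole $P$. As in [5], the operator
$$Tu(x)=(1+x_{d+1})^{-d/2}u(Sx)$$
is unitary from $L^2(\mathbb R^d)$ onto $L^2(\mathbb S^d)$. We have $T(u_{l,k})=\pi(g_{l,k})Tu$, where $g_{l,k}(x)=S^{-1}(2^l(Sx+k))$.

The wavelets that spoil (S1) are the large ones whose supports contain the origin. Their indices $k$ lie in $I=\{-2N+1,\dots,0\}^d$. We replace them by finitely many new functions per scale, in the spirit of the edge wavelets of [6]. Put
$$U_l=\operatorname{span}\{\psi^0_{l,k}:k\in I\},\qquad W_l=\operatorname{span}\{\psi^e_{l,k}:e\ne0,\ k\in I\}.$$
The two-scale relations give
$$\psi^0_{l-1,k}\in\operatorname{span}\{\psi^e_{l,k'}:e\in\{0,1\}^d,\ k-2k'\in Q\}.\tag{3.1}$$
Here $\operatorname{dist}(k',I)\le\frac12\operatorname{dist}(k,I)$, so $U_{l-1}\subset U_l\oplus W_l$. Define
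$$Y_l=(U_l\oplus W_l)\ominus U_{l-1},$$
and choose a real orthonormal basis $\{\eta^\nu\}$ of the finite-dimensional space $Y_0$.

**Definition 3.1.** The system $\mathcal W$ consists of the images under $T$ of:

1. $\psi^e_{l,k}$ with $e\neq0$, where $l\le0$ or $k\notin I$;
2. $\psi^0_{0,k}$ with $k\in I$;
3. $\eta^\nu_{l,0}$ with $l\ge1$.

The third family consists of iterated spherical dilates of the $T\eta^\nu$, because $g_{1,0}=\vartheta^+$. These functions are supported in rings shrinking to $P$.

For $\lambda$ with $g_\lambda=g_{l,k}$, put $\delta_\lambda=(1+|k|+2^{-l})^{-1}$. This number measures the distortion of the chart on the support of $\psi_\lambda$.

**Lemma 3.1.** *$\mathcal W$ is a stationary orthonormal basis with $C^r$ generators. Every $T\psi^0_{l,k}$ is a finite linear combination of its elements. Moreover $h_\lambda\asymp2^{-l}\delta_\lambda^2\le\delta_\lambda$, and for all $j,a\ge0$,*
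$$\#\{\lambda\in\Lambda_j:\delta_\lambda\ge2^{-a}\}\lesssim2^{ad},\qquad\sum_{\lambda\in\Lambda_j}\delta_\lambda^N\lesssim1.\tag{3.2}$$
[Proof in A.6.]

**Lemma 3.2.** *For $\psi_\lambda\in\mathcal W$ and $f\in C^N(\mathbb S^d)$,*
$$|\langle f,\psi_\lambda\rangle|\lesssim h_\lambda^{-d/2}\sum_{a=0}^Nh_\lambda^a\,\delta_\lambda^{N-a}\int_{B_\lambda}|\nabla^af|\,d\sigma .$$
[Proof in A.7.]

Theorem 1.1 is deduced from these lemmas and Theorem 2.4 in A.8.

## 4. Estimators of a density function

Let $X_1,\dots,X_n$ be i.i.d. with density $f$, and let $\Sigma(s,B)$ be the set of densities with $\|f\|_{B^s_{2,\infty}}\le B$. A stationary orthonormal basis gives estimators of the form used in [5]:
$$f_n(j)=\frac1n\sum_{i=1}^nK_j(\cdot,X_i),\qquad K_j(x,y)=\sum_{h_\lambda>2^{-j}}\psi_\lambda(x)\psi_\lambda(y).$$

**Theorem 4.1.** *(a) For the basis $\mathcal W$, if $0<s<d/2$ and $2^j\asymp n^{1/(2s+d)}$, then*
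$$\sup_{f\in\Sigma(s,B)}\mathbb E\|f_n(j)-f\|_2^2\lesssim n^{-2s/(2s+d)}.$$

*(b) Let $f$ be the uniform density. For every stationary orthonormal basis there is $c>0$ such that, for all large $n$ and every data-dependent level $j_n$,*
$$\mathbb E\|f_n(j_n)-f\|_2^2\ge cn^{-1/2}.$$
[Proof in A.9.]

Thus neither Lepski's method nor any other selection rule improves on the rate that belongs to $s=d/2$. The loss can be avoided by refining towards the pole, as with graded finite element meshes. For the basis $\mathcal W$, put $\gamma=d/(2N)$ and
$$M_j=\{\lambda:h_\lambda^\gamma\delta_\lambda^{1-\gamma}\ge2^{-j}\}.$$
These sets are nested and do not depend on $s$. Define $\tilde f_n(j)$ like $f_n(j)$, with the kernel summed over $M_j$.

**Theorem 4.2.** *If $d/2<s<N$ and $2^j\asymp n^{1/(2s+d)}$, then*
$$\sup_{f\in\Sigma(s,B)}\mathbb E\|\tilde f_n(j)-f\|_2^2\lesssim n^{-2s/(2s+d)}.$$
[Proof in A.10.]

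## 5. Examples

On $\mathbb S^2$ the basis $\mathcal W$ has $4+12N^2$ generators. The $12N^2$ new ones come from a single finite Gram–Schmidt computation with the Daubechies filter. The Haar case $N=1$ shows their geometry, although it is too rough for Theorem 1.1(a). There the $\eta^\nu$ can be taken to be the normalized indicators of the twelve squares of side $1/2$ which tile $[-1,1]^2\setminus(-\frac12,\frac12)^2$.

Condition (S3) cannot be omitted from Theorem 2.4. Take the elements of $\mathcal W$ with $4^l(1+|k|^2)\le1$, which are those with $w_\lambda$ in the upper half of $\mathbb B$, and add their reflections in the equator. This two-chart system satisfies (S1) and (S2). On the upper half $\delta_\lambda\asymp h_\lambda$, so Lemma 3.2 and symmetry give $|\langle1,\psi_\lambda\rangle|\lesssim h_\lambda^{d/2+N}$ throughout. We do not know whether (S3) can be omitted for orthonormal bases.

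## Appendix A. Proofs

### A.1. Proof of Lemma 2.1

The support statement follows from (S1) and (2.1). For $\lambda=(g,i)$ and $y\in\mathbb S^d$,
$$\psi_\lambda(y)=h_\lambda^{d/2}|y-w_\lambda|^{-d}\theta_i(g^{-1}y),\qquad|y-w_\lambda|\ge h_\lambda/2.$$
By (2.1) for $g^{-1}$, the derivatives of $g^{-1}$ of order $a$ are $O(h_\lambda^{-a})$. This gives the pointwise bounds.

By (S3), a hyperbolic ball of fixed radius contains $w_\lambda$ for boundedly many $\lambda$. If $x\in B_\lambda$ and $\lambda\in\Lambda_j$, then $w_\lambda$ is at bounded hyperbolic distance from $(1-2^{-j})x$. This bounds the overlap.

Finally,
$$t_\lambda:=\varrho(0,w_\lambda)=j\log2+O(1)\qquad(\lambda\in\Lambda_j).\tag{A.1}$$
A hyperbolic shell of radius $j\log2$ and fixed width has volume $\asymp2^{jd}$. So (S3) gives the upper count, and (S2) gives the lower count once $L_0$ is large. ∎

### A.2. Proof of Lemma 2.2

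Use stereographic coordinates with pole outside $\operatorname{supp}\theta_i$, and put $\rho(\xi)=2/(1+|\xi|^2)$. The chordal distance becomes $|\xi-y|\sqrt{\rho(\xi)\rho(y)}$, and $d\sigma=\rho^d\,d\xi$. If the lemma fails, the compactly supported function $u=\rho^{d/2}\theta_i$ satisfies
$$\int u(\xi)|\xi-y|^{-d}\,d\xi=0$$
for $y$ in a nonempty open set $V$ disjoint from $\operatorname{supp}u$.

We have $\Delta|y|^{-a}=a(a+2-d)|y|^{-a-2}$, and the coefficient is nonzero for $a\ge d$. Hence $\int u(\xi)|\xi-y|^{-d-2k}d\xi=0$ for all $k\ge0$ and $y\in V$.

For fixed $y\in V$, the values of $|\xi-y|^{-2}$ on $\operatorname{supp}u$ lie in a compact subinterval of $(0,\infty)$. The Weierstrass theorem therefore gives $\int u(\xi)e^{-|\xi-y|^2}d\xi=0$. This convolution is analytic in $y$, so it vanishes everywhere. Taking Fourier transforms gives $u=0$, a contradiction. ∎

### A.3. Proof of Theorem 2.3

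We use the real Zariski topology on $\mathbb S^d$, in which the sphere is irreducible. By (2.1), the elements of $G$ are homeomorphisms for this topology.

Suppose that $Z$ is infinite. Let $X$ be its Zariski closure and $A$ an irreducible component of $X$ of maximal dimension. Then $A$ has more than one point, and $Z\cap A$ is Zariski dense in $A$.

For $\mathcal U\subset\Omega$ put $Z(\mathcal U)=\{\omega'\in A:(E',\omega')\in\mathcal U\text{ for some }E'\}$. There is a pair $(E,\omega)\in\Omega$ such that
$$Z(\mathcal U)\text{ is Zariski dense in }A\text{ for every neighbourhood }\mathcal U\text{ of }(E,\omega).\tag{A.2}$$
Otherwise, by compactness of $\Omega$, the set $Z\cap A$ would be a finite union of non-dense sets, contrary to the irreducibility of $A$.

Let $(g,i)\in E$. The set $\mathcal U=\{(E',\omega')\in\Omega:(g,i)\in E'\}$ is a neighbourhood of $(E,\omega)$. By (2.4) and (P3),
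$$g^{-1}Z(\mathcal U)\subset Z,\qquad F_i\circ g^{-1}=0\ \text{ on }Z(\mathcal U).\tag{A.3}$$
Thus $g^{-1}A\subset X$. By maximality of the dimension, $g^{-1}A$ is one of the finitely many components of $X$.

*Case 1: $A\ne\mathbb S^d$.* Choose $x\in\mathbb S^d\setminus A$. By (P2) there are $(g_n,i_n)\in E$ with $w_{g_n}\to x$. We may assume that $g_n^{-1}A$ does not depend on $n$. By (2.1),
$$|g_n^{-1}y-z_{g_n}|=\frac{h_{g_n}}{|y-w_{g_n}|}\longrightarrow0$$
uniformly for $y\in A$. So this fixed set has diameter zero, although $A$ has more than one point. This is a contradiction.

*Case 2: $A=\mathbb S^d$.* Let $\mathcal O$ be the ring of real analytic germs on $\mathbb S^d$ at $\omega$, with maximal ideal $\mathfrak m$. Let $\mathfrak a$ be the ideal of germs that vanish on $Z(\mathcal U)$ for all sufficiently small neighbourhoods $\mathcal U$ of $(E,\omega)$. By (A.3),
$$F_i\circ g^{-1}\in\mathfrak a\qquad\text{for all }(g,i)\in E.$$
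The ring $\mathcal O$ is Noetherian and local, so Krull's intersection theorem gives $\mathfrak a=\bigcap_k(\mathfrak a+\mathfrak m^k)$. Each $\mathcal O/\mathfrak m^k$ is finite dimensional. Consequently $\mathfrak a$ is closed in $\mathcal O$ under convergence of all Taylor coefficients. We will find a nonzero rational function in $\mathfrak a$.

Fix $x\in\mathbb S^d\setminus\{\omega\}$. By (P2), choose $(g_n,i)\in E$, with $i$ fixed, such that $w_{g_n}\to x$ and $z_{g_n}$ converges to some $v\in\mathbb S^d$. By (2.1), $g_n^{-1}\to v$ locally uniformly on $\mathbb S^d\setminus\{x\}$, and $g_n(-v)\to x$. In particular $g_n^{-1}\omega\to v$, so (P3) gives $v\notin\operatorname{supp}\theta_i$.

Let $S_v$ be the stereographic projection from $-v$, so that $S_v(v)=0$. Choose orthogonal maps $O_n$ with $O_ng_n(-v)=-v$. Then $S_vg_n^{-1}O_n^{-1}S_v^{-1}$ fixes $\infty$, and is therefore a similarity. After composing $O_n$ with an orthogonal map fixing $v$, this similarity has the form $\xi\mapsto y_n+\varepsilon_n\xi$ with $\varepsilon_n>0$. Pass to a subsequence with $O_n\to O$. Then $Ox=-v$, and the convergence of $g_n^{-1}$ gives $y_n\to0$ and $\varepsilon_n\to0$.

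The function $\Phi=F_i\circ S_v^{-1}$ is analytic near $0$. By Lemma 2.2 it vanishes there to a finite order $\nu$. Hence, for large $n$,
$$c_n:=\max_{|\alpha|\le\nu}\varepsilon_n^{|\alpha|}|\partial^\alpha\Phi(y_n)|\gtrsim\varepsilon_n^\nu.$$
Consider the functions $c_n^{-1}\Phi(y_n+\varepsilon_n\xi)$. Their derivatives of order at most $\nu$ at $\xi=0$ have maximum modulus $1$. Each derivative of higher order is $O(\varepsilon_n)$, locally uniformly. A subsequence therefore converges, with all derivatives, to a nonzero polynomial $\Pi$.

Since $\omega\ne x$, near $\omega$ we obtain
$$c_n^{-1}F_i\circ g_n^{-1}=c_n^{-1}\Phi(y_n+\varepsilon_nS_vO_n\,\cdot\,)\longrightarrow\Pi\circ S_v\circ O$$
with all derivatives. Thus $\Pi\circ S_v\circ O\in\mathfrak a$. Clearing denominators gives a polynomial which vanishes on some $Z(\mathcal U)$ but not on all of $\mathbb S^d$. This contradicts (A.2). ∎

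### A.4. Proof of Theorem 2.4

Call a sequence $(\lambda_n)$ *quiet* if $h_{\lambda_n}\to0$ and, for every $R$,
$$\max\{|b_\mu|:\varrho(w_\mu,w_{\lambda_n})\le R\}\to0.$$

*Step 1: for a quiet sequence, a subsequence of $(g_{\lambda_n}^{-1}\Lambda,z_{\lambda_n})$ converges to an element of $\Omega$.*

By compactness a subsequence converges to a pair $(E,\omega)$ with $\omega\in\mathbb S^d$. Conditions (P1) and (P2) pass to the limit. If $(g,i)\in E$, then $\mu_n=(g_{\lambda_n}g,i)\in\Lambda$ for large $n$, and
$$\varrho(w_{\mu_n},w_{\lambda_n})=\varrho(w_g,0),\qquad z_{\mu_n}=g^{-1}z_{\lambda_n}\to g^{-1}\omega.$$
Now (S1) and $F_i(z_{\mu_n})=b_{\mu_n}\to0$ give (P3).

*Step 2: a common pole.*

Suppose the theorem is false. By (2.3) and (A.1), there are $\tau_n\ge n$ such that $|b_\lambda|<1/n$ whenever $|t_\lambda-\tau_n|\le n$. Put $D_n=\{\lambda:|t_\lambda-\tau_n|\le R_0\}$. Every sequence $\lambda_n\in D_n$ is quiet, so $Z\ne\emptyset$ by Step 1. Let $\omega_\lambda$ be a point of $Z$ nearest to $z_\lambda$. Step 1 also gives
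$$\max_{\lambda\in D_n}|z_\lambda-\omega_\lambda|\to0.\tag{A.4}$$

Let $\lambda,\mu\in D_n$ satisfy $\varrho(w_\lambda,w_\mu)\le2R_0$. Then $g=g_\lambda^{-1}g_\mu$ lies in a fixed finite set, and $z_\lambda=gz_\mu$. By (A.4) and uniform continuity on $\overline{\mathbb B}$, the distance $|\omega_\lambda-g\omega_\mu|$ tends to zero uniformly over such pairs. By Theorem 2.3, this distance has only finitely many possible values. It is therefore zero for large $n$, that is,
$$g_\lambda\omega_\lambda=g_\mu\omega_\mu.$$

The finitely many closed hyperbolic balls of radius $R_0$ about the points $w_\lambda$, $\lambda\in D_n$, all meet the sphere $\{\varrho(0,\cdot)=\tau_n\}$, and they cover it. This sphere is connected. Hence, for large $n$, the point $P_n=g_\lambda\omega_\lambda\in\mathbb S^d$ is the same for all $\lambda\in D_n$.

*Step 3: the wavelet at the pole.*

Choose $\lambda\in D_n$ such that $w_\lambda$ is within $\varrho$-distance $R_0$ of the point where the radius towards $P_n$ crosses that sphere. Then $|P_n-w_\lambda|\le Ch_\lambda$, with $C$ depending only on $R_0$. But (2.1) and (A.4) give
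$$\frac{|P_n-w_\lambda|}{h_\lambda}=\frac{|g_\lambda\omega_\lambda-w_\lambda|}{h_\lambda}=\frac1{|\omega_\lambda-z_\lambda|}\longrightarrow\infty .$$
This is a contradiction. ∎

### A.5. Proof of Corollary 2.5

Suppose that $\sum_\mu h_\mu^db_\mu^2<\infty$. For fixed $R$, each $\mu$ has boundedly many neighbours $\lambda$ with $\varrho(w_\lambda,w_\mu)\le R$, and they satisfy $h_\lambda\asymp h_\mu$. Hence
$$\sum_\lambda h_\lambda^d\sum_{\mu:\,\varrho(w_\mu,w_\lambda)\le R}b_\mu^2<\infty.$$
On the other hand, $\sum_\lambda h_\lambda^d=\infty$ by Lemma 2.1. Taking $R=n$, we find $\lambda_n$ with $h_{\lambda_n}<1/n$ and inner sum less than $1/n$. This sequence is quiet, so Step 1 of A.4 provides a pair $(E,\omega)\in\Omega$.

The discrete group contains $\Gamma$. Let $H$ be the stabilizer of $\omega$ in this group. By (2.4) and Theorem 2.3, the points $g^{-1}\omega$, $(g,i)\in E$, form a finite set. So these $g$ lie in finitely many cosets $Hg_k$. By (P2), the orbit $H(0)$ accumulates at every point of $\mathbb S^d$. But a discrete group fixing a boundary point is elementary and has at most two limit points [12, Chapters 5 and 12]. ∎

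### A.6. Proof of Lemma 3.1

For $L\ge1$ we have the identity of orthogonal sums
$$U_0\oplus Y_1\oplus\dots\oplus Y_L=U_L\oplus W_1\oplus\dots\oplus W_L.\tag{A.5}$$
It follows by induction, because $U_{L-1}\oplus Y_L=U_L\oplus W_L$ is orthogonal to $W_1,\dots,W_{L-1}$. A function $\psi^e_{l,k}$ of the first family is orthogonal to the right side whenever $L\ge l$. Hence $\mathcal W$ is orthonormal.

By (A.5), the linear span of $T^{-1}\mathcal W$ contains every $\psi^e_{l,k}$ with $e\ne0$, so $\mathcal W$ is complete. The span also contains every $U_L$, $L\ge0$. Iterating (3.1) until $l\ge0$ and all indices lie in $I$ shows that it contains every $\psi^0_{l,k}$.

Each $\eta^\nu$ is a finite combination of the $\psi^0_{-1,k}$. As it is orthogonal to $U_{-1}$, only indices $k\notin I$ occur. Thus $\eta^\nu$ is $C^r$ and has compact support at distance at least $1/2$ from $0$. All the generators $T\psi^e$ and $T\eta^\nu$ vanish near $P$, so they belong to $C^r(\mathbb S^d)$.

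Extend $S$ to the Möbius map from $\mathbb B$ onto $\mathbb R^d\times(0,\infty)$, which sends $0$ to $(0,1)$. For $g=g_{l,k}$,
$$Sw_g=(2^lk,2^l),\qquad Sz_g=(-k,2^{-l}),\qquad h_g=\frac{4\cdot2^{-l}}{|k|^2+(1+2^{-l})^2}.\tag{A.6}$$

In the first two families, $Sz_g$ is at distance at least $1$ from $Q\times\{0\}$. In the third, it is at distance at least $1/2$ from $\operatorname{supp}\eta^\nu\times\{0\}$. These sets are compact, so (S1) holds. We choose $c_0$ so that it holds with $S^{-1}Q$ in place of $\operatorname{supp}T\psi^e$.

The points $(2^lk,2^l)$, over all $l$ and $k$, are within bounded hyperbolic distance of every point of the half-space. Those with $l\ge1$ and $k\in I$ are at bounded distance from $(0,2^l)$. This proves (S2).

In the chart, $g_{l,k}^{-1}g_{l',k'}$ is the map $x\mapsto2^{l'-l}x+2^{l'-l}k'-k$. A bound on its hyperbolic displacement bounds both $|l'-l|$ and the translation part, which lies in $2^{-|l'-l|}\mathbb Z^d$. This proves (S3).

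Finally, (A.6) gives $h_\lambda\asymp2^{-l}\delta_\lambda^2$ and $h_\lambda^{-1}\asymp2^{-l}+2^l(1+|k|^2)$. So for given $j$ and $k$, only boundedly many $l$ occur in $\Lambda_j$. Since $\delta_\lambda\le(1+|k|)^{-1}$ and $N>d$, (3.2) follows. ∎

### A.7. Proof of Lemma 3.2

For the second and third families $\delta_\lambda\asymp1$, and the term $a=0$ suffices. For the first family, put $\Xi(\xi)=S^{-1}(2^l(\xi+k))$. Then
$$\langle f,\psi_\lambda\rangle=\int_Q\psi^e\,u\,d\xi,\qquad u=|\Xi'|^{d/2}f\circ\Xi .$$
With $\zeta=(\xi+k,2^{-l})\in\mathbb R^{d+1}$ we have
$$\Xi=P+2^{1-l}\zeta/|\zeta|^2,\qquad|\Xi'|=2^{1-l}|\zeta|^{-2}.$$
On $Q$ we have $|\zeta|\ge1$, and therefore $|\zeta|\asymp\delta_\lambda^{-1}$. By homogeneity in $\zeta$,
$$|\Xi'|\asymp h_\lambda,\qquad\big|\partial^\alpha|\Xi'|^{d/2}\big|\lesssim h_\lambda^{d/2}\delta_\lambda^{|\alpha|},\qquad|\partial^\alpha\Xi|\lesssim h_\lambda\delta_\lambda^{|\alpha|-1}\quad(|\alpha|\ge1).$$
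For $|\alpha|=N$, the product and chain rules give
$$|\partial^\alpha u|\lesssim h_\lambda^{d/2}\sum_{a=0}^Nh_\lambda^a\delta_\lambda^{N-a}\,|\nabla^af|\circ\Xi.$$

The function $\psi^e$ is orthogonal to polynomials of degree less than $N$. By the Bramble–Hilbert lemma, $|\int_Q\psi^eu|\lesssim\sum_{|\alpha|=N}\|\partial^\alpha u\|_{L^1(Q)}$. Changing variables contributes a factor $\asymp h_\lambda^{-d}$, and $\Xi(Q)\subset B_\lambda$. This gives the lemma. ∎

### A.8. Proof of Theorem 1.1

*(a)* Let $0<s<d/p$. Decompose $f\in B^s_{p,q}$ as in (B1), and put $H_\kappa=\sum_{a=0}^N2^{-\kappa a}|\nabla^af_\kappa|$. Then
$$\|H_\kappa\|_p\lesssim\|f_\kappa\|_p,\qquad\|H_\kappa\|_\infty\lesssim2^{\kappa d/p}\|f_\kappa\|_p.$$
For $\lambda\in\Lambda_j$ and $\kappa\le j$, Lemma 3.2 and the inequality $t^a\delta^{N-a}\le t^N+\delta^N$, with $t=2^{\kappa-j}$, give
$$|\langle f_\kappa,\psi_\lambda\rangle|\lesssim2^{(\kappa-j)N}2^{jd/2}\int_{B_\lambda}H_\kappa\,d\sigma+2^{-jd/2}\delta_\lambda^N\|H_\kappa\|_\infty.\tag{A.7}$$
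By (2.2) and (3.2),
$$\beta_{j,p}(f_\kappa)\lesssim\big(2^{(\kappa-j)N}+2^{(\kappa-j)d/p}\big)\|f_\kappa\|_p.$$
Using $N>d$, and (2.2) for $\kappa>j$, we obtain
$$2^{js}\beta_{j,p}(f)\lesssim\sum_{\kappa\le j}2^{-(j-\kappa)(d/p-s)}\,2^{\kappa s}\|f_\kappa\|_p+\sum_{\kappa>j}2^{-(\kappa-j)s}\,2^{\kappa s}\|f_\kappa\|_p.$$
Young's inequality bounds the $\ell^q$ norm of the left side by $C\|f\|_{B^s_{p,q}}$.

Conversely, let $f\in L^p$ have finite coefficient norm, and put $u_j=\sum_{\lambda\in\Lambda_j}\langle f,\psi_\lambda\rangle\psi_\lambda$. By Lemma 2.1,
$$\|u_j\|_p+2^{-jr}\|u_j\|_{W^r_p}\lesssim\beta_{j,p}(f).$$
So $\tilde f=\sum_ju_j$ converges in $L^p$, and (B2) bounds its Besov norm as required.

It remains to show that $\tilde f=f$. By orthonormality, all coefficients of $f-\tilde f$ vanish. By Lemma 3.1, the locally integrable function $T^{-1}(f-\tilde f)$ annihilates every $\psi^0_{l,k}$. Every function in $C_c(\mathbb R^d)$ is a uniform limit of finite combinations of these, with supports in a fixed compact set. Hence $\tilde f=f$.

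*(b)* By Theorem 2.4, for infinitely many $j$ there is $\lambda\in\Lambda_j$ with $|\langle1,\psi_\lambda\rangle|\gtrsim2^{-jd/2}$. For these $j$,
$$2^{js}\beta_{j,p}(1)\gtrsim2^{j(s-d/p)}.$$
Thus the constant function has infinite coefficient norm if $s>d/p$, and also if $s=d/p$ and $q<\infty$.

There remains the case $s=d/p>0$, $q=\infty$. For such $j$ and $\lambda$, choose $x_\lambda\in\operatorname{supp}\psi_\lambda$. Fix $\chi\in C_c^\infty(\mathbb R)$ equal to $1$ on $[0,2/c_0]$, and put
$$f^{(j)}(x)=\sum_{\kappa=0}^j\chi(2^\kappa|x-x_\lambda|).$$
By (B2) with $a_\kappa\asymp2^{-\kappa d/p}$, these functions are bounded in $B^{d/p}_{p,\infty}$. But $f^{(j)}=j+1$ on $\operatorname{supp}\psi_\lambda$, so $2^{jd/p}\beta_{j,p}(f^{(j)})\gtrsim j+1$. The norms are not equivalent. ∎

### A.9. Proof of Theorem 4.1

The kernel $K_j$ defines an orthogonal projection, and Lemma 2.1 gives $\|K_j(\cdot,y)\|_2^2=K_j(y,y)\lesssim2^{jd}$. We have
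$$\|f_n(j)-f\|_2^2=\|f-K_jf\|_2^2+V_j,\qquad V_j=\|f_n(j)-K_jf\|_2^2,$$
and $\mathbb EV_j\lesssim2^{jd}/n$.

*(a)* By Theorem 1.1(a), the first term is $O(B^22^{-2js})$. The choice of $j$ gives the claim.

*(b)* The first term is nonincreasing in $j$, while $V_j$ is nondecreasing. Fix $J$ with $2^{Jd}\asymp\sqrt n$. Whatever the value of $j_n$,
$$\|f_n(j_n)-f\|_2^2\ge\min\{\|f-K_Jf\|_2^2,\ V_J\}.$$
By Theorem 2.4, $\|f-K_Jf\|_2^2\gtrsim2^{-Jd}\asymp n^{-1/2}$. By Lemma 2.1, for large $n$,
$$\mathbb EV_J\ge\frac{\operatorname{rank}K_J-1}{n\,\sigma(\mathbb S^d)}\gtrsim\frac{2^{Jd}}n\asymp n^{-1/2}.$$

The vectors $\xi_i=K_J(\cdot,X_i)-K_Jf$ are independent and centred, with $\|\xi_i\|_2^2\lesssim2^{Jd}$. In the expansion of $\mathbb E\|\sum_i\xi_i\|_2^4$, at most $3n^2$ terms are nonzero. Hence $\mathbb EV_J^2\lesssim(2^{Jd}/n)^2$. The Paley–Zygmund inequality gives $\mathbb P(V_J\ge\frac12\mathbb EV_J)\gtrsim1$, and the claim follows. ∎

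### A.10. Proof of Theorem 4.2

Group the indices according to $2^{-a-1}<\delta_\lambda\le2^{-a}$ and $\lambda\in\Lambda_{a+b}$. By Lemma 3.1 we have $a\ge0$ and $b\ge-C$, and each group has $O(2^{ad})$ elements. Within a group, $h_\lambda^\gamma\delta_\lambda^{1-\gamma}\asymp2^{-a-\gamma b}$. Therefore
$$\#M_j\lesssim\sum_{b\ge-C}2^{(j-\gamma b)d}\lesssim2^{jd}.$$

Let $f\in\Sigma(s,B)$, and take $f_\kappa$ and $H_\kappa$ as in A.8, with $p=2$. Since $s>d/2$, we have $\|f\|_\infty\le\sum_\kappa\|H_\kappa\|_\infty\lesssim B$. The variance of the estimator is thus at most $\|f\|_\infty\#M_j/n\lesssim B2^{jd}/n$.

For $\lambda\in\Lambda_J$, sum (A.7) over $\kappa\le J$ and use (2.2) for $\kappa>J$. Since $s<N$, this gives
$$|\langle f,\psi_\lambda\rangle|\le A_\lambda+CBh_\lambda^{d/2}\delta_\lambda^N,\qquad\sum_{\lambda\in\Lambda_J}A_\lambda^2\lesssim B^22^{-2Js}.$$
If $\lambda\notin M_j$, then $h_\lambda\lesssim h_\lambda^\gamma\delta_\lambda^{1-\gamma}<2^{-j}$. So the $A_\lambda$ contribute $O(B^22^{-2js})$ to the squared bias. For the other terms,
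$$\sum_{\lambda\notin M_j}h_\lambda^d\delta_\lambda^{2N}\lesssim\sum_{b\ge-C}2^{-bd}\sum_{a\ge j-\gamma b-C}2^{-2as}\lesssim2^{-2js}\sum_{b\ge-C}2^{-b(d-2s\gamma)}.$$
The last series converges because $2s\gamma=ds/N<d$. The risk is therefore $O(B^22^{-2js}+B2^{jd}/n)$, and the choice of $j$ completes the proof. ∎
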